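# A Short Proof of Single-Multiplier Second-Order Conditions under MFCQ and an Abadie-type Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Behling, Haeser and Silva proved that a local minimizer satisfies the weak second-order condition for some Lagrange multiplier under two assumptions: the Mangasarian-Fromovitz constraint qualification (MFCQ), and a Kuhn-Tucker condition for each system in a family obtained by deleting one constraint. Adding generalized strict complementarity, they obtained the strong second-order condition. We give a short proof of both statements, using only elementary calculus and the first-order Fritz John rule. The proof needs an assumption on just one system of the family, and Abadie's condition for that system is enough.

**Keywords:** Nonlinear optimization, Second-order necessary conditions, Constraint qualifications, Yuan's lemma.

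**AMS Classification:** 90C46, 90C30

## 1 Introduction

At a local minimizer with linearly independent active gradients, the Hessian of the Lagrangian is positive semidefinite on the critical cone. Under MFCQ alone, every critical direction has a multiplier that gives it nonnegative curvature [8], but this multiplier may change with the direction. Examples of Arutyunov [4] and Anitescu [3] show that there may be no common choice, even for the weak critical cone.

Baccari and Trad [5] obtained a common multiplier on the weak cone when the multiplier set is a bounded segment, by means of Yuan's lemma on pairs of quadratic forms [14]. Andreani, Behling, Haeser and Silva [1, Theorems 4.1 and 4.2] allowed multiplier sets of any dimension. They take the equalities together with the inequalities that can carry a positive multiplier, and read all of them as equations. Besides MFCQ, they ask that a Kuhn-Tucker condition hold whenever one equation is deleted. We regard this result, restated below as Theorem 4.1, as the main theorem of [1].

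The proof in [1] is the only one we know. It treats independent and dependent gradients separately. In the dependent case it selects two special constraints, builds two curves, compares second derivatives along them, and splits into two further cases. One of these needs an error bound to restore feasibility. The proof also uses linear programming duality to approximate critical directions, and it quotes Yuan's lemma.

Our proof rests on one observation. On the solution set of the system with equation $\ell$ deleted, the Lagrangian equals $f_0+\lambda_\ell f_\ell$. Its curvature in the directions tangent to that set therefore depends on the multiplier only through the number $\lambda_\ell$. Each critical direction accepts an interval of values of this number, and it remains to see that these intervals are nonempty and have a common point. We prove both facts in full. The argument involves no comparison of curves, error bound, implicit function theorem or duality, and it uses no result of [1].

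The plan of reducing to one parameter and applying Yuan's lemma comes from earlier work. It extends [5], and its closest instance is due to Behling, Haeser, Ramos and Viana [7, Theorem 3.2]. They obtain the parameter from a smooth singular value decomposition, assuming that the rank of the Jacobian grows by at most one. Mascarenhas [11] removed the need for that decomposition, and Haeser [9] treated Lagrangian Hessians that span a space of dimension at most two. Independence of the curvature from the multiplier, when suitable curves exist, appears in recent work of Andreani, Haeser, da Rosa and Silveira [2]. Our contribution is to see that the hypothesis of [1] supplies the parameter immediately, and to combine this with short direct proofs of the two classical facts that the plan requires.

Section 2 fixes the notation. Section 3 records a Taylor identity and, for completeness, derives from it the Abadie-type theorems of [1]. Section 4 proves the main theorem, and Section 5 contains final comments.

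## 2 Basic definitions

Let $x^*$ be a local minimizer of

$$
\begin{aligned}
\min\ & f_0(x),\\
\text{s.t. } & f_i(x)=0,\quad i\in\mathcal I=\{1,\dots,m\},\\
& f_j(x)\le 0,\quad j\in\mathcal A=\{m+1,\dots,m+p\},
\end{aligned}\tag{1}
$$

where all functions are twice continuously differentiable on $\mathbb R^n$. Discarding the inequalities that are inactive at $x^*$ and adding a constant to $f_0$ affects none of our statements. Hence we assume that

$$f_i(x^*)=0,\qquad i=0,\dots,m+p.$$

Write $g_i=\nabla f_i(x^*)$. It is convenient to give the objective a coefficient too, so we set

$$
M=\{\lambda=(\lambda_0,\dots,\lambda_{m+p})\mid \lambda_j\ge0,\ j\in\{0\}\cup\mathcal A\},
$$

$$
L(x,\lambda)=\sum_{i=0}^{m+p}\lambda_if_i(x),\qquad Q_\lambda(d)=d'\nabla^2L(x^*,\lambda)d.
$$

Derivatives of $L$ are always taken in $x$. The *Lagrange multipliers* form the closed convex set

$$\Lambda=\{\lambda\in M\mid \lambda_0=1,\ \nabla L(x^*,\lambda)=0\}.$$

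**Definition 2.1.** *The strong and weak critical cones are*

$$
\begin{aligned}
\mathrm T&=\{d\mid g_i'd=0,\ i\in\mathcal I;\ \ g_j'd\le0,\ j\in\{0\}\cup\mathcal A\},\\
\tau&=\{d\mid g_i'd=0,\ i=0,\dots,m+p\}.
\end{aligned}
$$

*A multiplier $\lambda\in\Lambda$ satisfies the strong second-order condition (SSOC) if $Q_\lambda\ge0$ on $\mathrm T$, and the weak one (WSOC) if $Q_\lambda\ge0$ on $\tau$.*

**Definition 2.2.** *MFCQ holds if the constraint gradients are positively linearly independent, that is, if every nonzero $\lambda\in M$ with $\nabla L(x^*,\lambda)=0$ has $\lambda_0>0$.*

Under MFCQ the set $\Lambda$ is compact. Otherwise, normalizing an unbounded sequence in $\Lambda$ and taking a limit point would give such a vector with $\lambda_0=0$.

**Definition 2.3.** *Let $\mathcal A^+$ consist of the $j\in\mathcal A$ such that $\lambda_j>0$ for some $\lambda\in\Lambda$. Put $\mathcal A^0=\mathcal A\setminus\mathcal A^+$ and $\mathcal E=\mathcal I\cup\mathcal A^+$. Generalized strict complementarity slackness (GSCS) holds if $\mathcal A^0$ has at most one element.*

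When $\Lambda\neq\emptyset$, we have the familiar description

$$\mathrm T=\{d\mid g_i'd=0,\ i\in\mathcal E;\ \ g_j'd\le0,\ j\in\mathcal A^0\}.\tag{2}$$

Indeed, $\sum_i\lambda_ig_i'd=0$ for every $\lambda\in\Lambda$. If $d\in\mathrm T$, all the terms are nonpositive, so all of them vanish. If $d$ belongs to the right-hand side of (2), the same equation gives $g_0'd=0$.

The only optimality theorem that we quote is of first order.

**Fritz John rule** ([10]; see [12] for an elementary proof). *If $z$ is a local minimizer of a continuously differentiable function $\varphi$ on the feasible set of (1), then there is a unit vector $\lambda\in M$ such that*

$$\lambda_0\nabla\varphi(z)+\sum_{i\ge1}\lambda_i\nabla f_i(z)=0,\qquad \lambda_if_i(z)=0\quad(i\ge1).$$

## 3 Abadie-type Conditions

**Definition 3.1.** *A vector $d$ is tangent to a set $X$ at $x^*$ if there are points $x^k=x^*+t_kd^k\in X$ with $t_k\downarrow0$ and $d^k\to d$.*

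*A system $f_i(x)=0$, $i\in J$, satisfies Abadie's condition if every $d$ with $g_i'd=0$, $i\in J$, is tangent to its solution set at $x^*$. It satisfies the Kuhn-Tucker condition $\mathcal C^2$-KTCQ if every such $d$ equals $\dot\alpha(0)$ for a curve $\alpha$ in the solution set that has $\alpha(0)=x^*$ and is twice continuously differentiable at $0$.*

Clearly $\mathcal C^2$-KTCQ implies Abadie's condition. Tangency will always be at $x^*$.

For $\lambda\in\Lambda$, the function $L(\cdot,\lambda)$ and its gradient vanish at $x^*$. Taylor's formula therefore gives, for any sequence as in Definition 3.1,

$$Q_\lambda(d)=\lim_{k\to\infty}\frac{2L(x^k,\lambda)}{t_k^2}.\tag{3}$$

Section 4 uses nothing else from this section. We include the next result in order to cover the remaining theorems of [1], which build on [6, Chapter 5]. Its proof is that of [1], shortened by working in the relative interior of $\mathrm T$.

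**Theorem 3.1.** *Let $x^*$ be a local minimizer of (1) and let $\lambda\in\Lambda$.*

*(a) If every $d\in\tau$ is tangent to $\{x\mid f_i(x)=0,\ i\in\mathcal I\cup\mathcal A\}$, then $\lambda$ satisfies WSOC.*

*(b) If every $d\in\mathrm T$ is tangent to*

$$G_\lambda=\{x\mid f_i(x)=0,\ i\in\mathcal I;\ \ f_j(x)\le0,\ \lambda_jf_j(x)=0,\ j\in\mathcal A^+\},$$

*then $\lambda$ satisfies SSOC.*

*Proof.* In both cases the points $x^k$ given by tangency satisfy $L(x^k,\lambda)=f_0(x^k)$. If they are feasible for large $k$, then minimality and (3) give $Q_\lambda(d)\ge0$. This proves (a).

In (b), continuity allows us to take $d$ in the relative interior of $\mathrm T$. Suppose that $g_j'd=0$ for some $j\in\mathcal A$. The linear function $v\mapsto g_j'v$ is nonpositive on $\mathrm T$ and zero at $d$, so it vanishes on $\mathrm T$. By Farkas' lemma, the polar cone of $\mathrm T$ is $\{\sum_i\beta_ig_i\mid\beta\in M\}$, so $-g_j=\sum_i\beta_ig_i$ for some $\beta\in M$. With $e_j$ the $j$th coordinate vector, $(\lambda+\beta+e_j)/(1+\beta_0)$ belongs to $\Lambda$, and so $j\in\mathcal A^+$. Thus $g_j'd<0$ for all $j\in\mathcal A^0$, and $x^k$ is feasible for large $k$. □

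Part (a) gives [1, Theorem 3.1]. Part (b) gives [1, Theorem 3.2], because every $G_\lambda$ contains $\{x\mid f_i(x)=0,\ i\in\mathcal E\}$. It also gives [1, Theorem 3.5], because $G_\lambda$ grows when the set of positive inequality multipliers shrinks.

## 4 MFCQ-type Conditions

The main theorem reads as follows.

**Theorem 4.1** (Andreani, Behling, Haeser and Silva [1, Theorems 4.1 and 4.2]). *Let $x^*$ be a local minimizer of (1) at which MFCQ holds. Assume that, for every $\ell\in\mathcal E$, the system defining*

$$F_\ell=\{x\mid f_i(x)=0,\ i\in\mathcal E\setminus\{\ell\}\}$$

*satisfies $\mathcal C^2$-KTCQ. Then some multiplier satisfies WSOC. If GSCS also holds, then some multiplier satisfies SSOC.*

We first prove two lemmas. The statement of the first is classical, and is usually derived from metric regularity and duality [8]. Here it comes from the first-order rule, applied after adding a proximal term centered slightly away from $x^*$ in the direction $d$. Obtaining multipliers as limits from perturbed problems is a well-known device; see [4, 12].

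**Lemma 4.1.** *Let $x^*$ be a local minimizer of (1) at which MFCQ holds. For each $d\in\mathrm T$ there is $\lambda\in\Lambda$ with $Q_\lambda(d)\ge0$. In particular, $\Lambda\ne\emptyset$.*

*Proof.* Choose a closed ball $B$ centered at $x^*$ such that $f_0\ge0$ at its feasible points. Put $y^k=x^*+d/k^2$, and let $x^k$ minimize

$$f_0(x)+\frac k2\|x-y^k\|^2$$

over the feasible points of $B$. Since $f_0(x^k)\ge0=f_0(x^*)$, comparison with $x^*$ shows that $r^k=y^k-x^k$ satisfies $\|r^k\|\le\|d\|/k^2$. Hence $x^k\to x^*$, and for large $k$ the point $x^k$ is interior to $B$. The Fritz John rule then gives unit vectors $\lambda^k\in M$ with

$$\nabla L(x^k,\lambda^k)=k\lambda_0^k\,r^k,\qquad L(x^k,\lambda^k)=\lambda_0^kf_0(x^k)\ge0.\tag{4}$$

Pass to a subsequence along which $\lambda^k\to\lambda$. As $kr^k\to0$, we get $\nabla L(x^*,\lambda)=0$, and MFCQ gives $\lambda_0>0$.

We now expand $L(y^k,\lambda^k)$ about two different points. Let $C$ bound $\|\nabla^2L(\cdot,\lambda^k)\|$ on $B$ for all $k$. Expanding about $x^k$ and using (4), we find

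$$L(y^k,\lambda^k)\ge(k\lambda_0^k-C)\|r^k\|^2\ge0$$

for large $k$. At $x^*$ we have $L(x^*,\lambda^k)=0$, and also $\nabla L(x^*,\lambda^k)'d\le0$ because $d\in\mathrm T$ and $\lambda^k\in M$. Expanding about $x^*$ therefore yields

$$0\le 2k^4L(y^k,\lambda^k)\le d'\nabla^2L(z^k,\lambda^k)d$$

for some $z^k$ between $x^*$ and $y^k$. In the limit $Q_\lambda(d)\ge0$, so $\lambda/\lambda_0$ is the required multiplier. □

The second lemma is Yuan's [14, Lemma 2.3]. Its proof uses the sign change and intermediate value argument familiar from the theory of pairs of quadratic forms, surveyed in [13].

**Lemma 4.2.** *Let $P$ and $R$ be quadratic forms on a real vector space $V$, and let $q_s=P+sR$. If for each $d\in V$ there is $s\in[0,1]$ with $q_s(d)\ge0$, then a single $s\in[0,1]$ works for all $d\in V$.*

*Proof.* The sets $S(d)=\{s\in[0,1]\mid q_s(d)\ge0\}$ are nonempty compact intervals. If any two of them meet, the supremum of their left endpoints belongs to all of them, and we are done.

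Otherwise, there are $u,v\in V$ and $s$ with $\max S(u)<s<\min S(v)$. Then

$$q_s(u)<0,\qquad q_s(v)<0,\qquad R(u)<0<R(v).$$

Let $b$ be the symmetric bilinear form of $q_s$. Replacing $v$ by $-v$ if necessary, we may assume that $b(u,v)\le0$. Then $q_s$ is negative on the whole segment $[u,v]$. At some point $w$ of this segment $R(w)=0$. Thus $q_t(w)=q_s(w)<0$ for all $t$, contradicting $S(w)\neq\emptyset$. □

*Proof of Theorem 4.1.* Let $K=\tau$ for the first assertion and $K=\mathrm T$ for the second. In both cases $V=K\cup(-K)$ is a subspace, since under GSCS the description (2) contains at most one inequality. If $\mathcal E=\emptyset$, the multiplier is unique and Lemma 4.1 is already the conclusion. So fix any $\ell\in\mathcal E$.

By (2) and the hypothesis, each $d\in K$ is tangent to $F_\ell$. Along a corresponding sequence $x^k\in F_\ell$, identity (3) becomes

$$Q_\lambda(d)=\lim_{k\to\infty}\frac{2\big(f_0(x^k)+\lambda_\ell f_\ell(x^k)\big)}{t_k^2},\qquad\lambda\in\Lambda.$$

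Hence $Q_\lambda(d)$ depends on $\lambda\in\Lambda$ only through $\lambda_\ell$.

Let $\mu$ and $\nu$ minimize and maximize the $\ell$th coordinate on the compact convex set $\Lambda$. Every multiplier has the same $\ell$th coordinate as some point of the segment $[\mu,\nu]\subset\Lambda$. By Lemma 4.1, for each $d\in K$ there is therefore a $\lambda\in[\mu,\nu]$ with $Q_\lambda(d)\ge0$. The same holds for $d\in V$, as quadratic forms are even. Lemma 4.2, with $P=Q_\mu$ and $R=Q_\nu-Q_\mu$, now gives one $\lambda\in[\mu,\nu]$ with $Q_\lambda\ge0$ on $V$. □

The Kuhn-Tucker hypothesis was used only to make the vectors of $K$ tangent to one set $F_\ell$. We have therefore also proved the following statement.

**Theorem 4.2.** *Let $x^*$ be a local minimizer of (1) at which MFCQ holds, and let $\ell\in\mathcal E$.*

*(a) If every $d\in\tau$ is tangent to $F_\ell$, then some multiplier satisfies WSOC.*

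*(b) If GSCS holds and every $d\in\mathrm T$ is tangent to $F_\ell$, then some multiplier satisfies SSOC.*

*Both tangency assumptions hold if the system defining $F_\ell$ satisfies Abadie's condition.*

To see that these assumptions are strictly weaker than those of Theorem 4.1, consider

$$
\begin{aligned}
\min\ & x_3,\\
\text{s.t. } & f_1(x)=x_1x_2-x_3\le0,\\
& f_2(x)=e^{x_1}(x_1x_2-x_3)\le0,\\
& f_3(x)=-x_1x_2-x_3\le0.
\end{aligned}
$$

The feasible set is $\{x\mid x_3\ge|x_1x_2|\}$, so the origin is a minimizer. All three constraint gradients there equal $(0,0,-1)$. Thus MFCQ holds, $(\lambda_1,\lambda_2,\lambda_3)$ ranges over the unit simplex, $\mathcal A^0=\emptyset$, and $\mathrm T=\{d\mid d_3=0\}$.

The set $F_1$ is the union of the first two coordinate axes. The critical direction $(1,1,0)$ is not tangent to it, so Theorem 4.1 does not apply. The set $F_3$ is the surface $x_3=x_1x_2$, whose tangent plane is $\mathrm T$, so Theorem 4.2 does apply. Indeed, $Q_\lambda(d)=2(1-2\lambda_3)d_1d_2$ on $\mathrm T$, and SSOC holds exactly when $\lambda_3=1/2$.

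## 5 Conclusions

In the theorem of [1], deleting a constraint serves to make the critical curvature a function of one coordinate of the multiplier. Once this is seen, the theorem follows from the Fritz John rule, Taylor's formula and an intersection of intervals. Under MFCQ, Abadie's condition for a single deleted system gives WSOC for some multiplier, and it gives SSOC for some multiplier when GSCS also holds.
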